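# Gumbel and overpartition last passage percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comets observed that directed last passage percolation with i.i.d. Gumbel edge weights has the law of a log-gamma polymer. In particular it has the Burke property. We determine all i.i.d. edge weights on $\mathbb Z^2$ with this property, with no regularity or moment assumption. Up to shift and positive scaling, the only non-constant weights besides the Gumbel are the largest parts of $q^{\text{volume}}$-distributed overpartitions, $0<q<1$. These weights are nonnegative integers. We solve the resulting model exactly. For fixed $q$ and every direction away from the axes, we compute its time constant and prove GUE Tracy–Widom fluctuations.

## 1. Main results

Fix $q\in(0,1)$ and write $(a;q)_k=\prod_{j=0}^{k-1}(1-aq^j)$. Let $U,V$ be independent $\mathbb Z_{\ge0}$-valued random variables with distribution function
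$$F_q(k)=\prod_{j>k}\frac{1-q^j}{1+q^j},\qquad k\ge 0 .$$
Put $c=F_q(0)$, and let $w(k)=(-1;q)_k/(q;q)_k$ for $k\geq0$ and $w(k)=0$ for $k<0$. Then for all integers $a,b,k$,
$$\mathbb P\big(\max(a+U,b+V)=k\big)=\tfrac{c^2}{2}\,(q^{-a}+q^{-b})\;q^k\,w(k-a)\,w(k-b).\tag{1.1}$$
This holds because $F_q(k)=\frac c2w(k)(1+q^k)$ and $F_q(k-1)=\frac c2w(k)(1-q^k)$ for all $k\in\mathbb Z$.

The factorization (1.1) is a discrete counterpart of the max-stability of the Gumbel law. As recorded by Corwin [8], Comets used max-stability to match Gumbel last passage percolation with the log-gamma polymer [14]. The Gumbel model therefore inherits the polymer's product-form stationary solutions. Is it the only model with i.i.d. edge weights that has such solutions? Theorem 1 shows that (1.1) gives exactly one further family. Theorem 2 solves that family, and Corollary 1.3 gives its asymptotics.

Write $\mathcal O_q$ for the law with distribution function $F_q$, and $\mathcal G$ for the Gumbel law, with distribution function $e^{-e^{-x}}$. An *overpartition* is a partition in which the first occurrence of each part may be overlined [7]. Those with parts at most $k$ have generating function $(-q;q)_k/(q;q)_k=F_q(k)/c$. So $\mathcal O_q$ is the law of the largest part of an overpartition chosen with probability proportional to $q^{\text{volume}}$.

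Given a law $\mu$ on $\mathbb R$, attach the weight $U_{m,n}$ to the edge from $(m-1,n)$ to $(m,n)$ and the weight $V_{m,n}$ to the edge from $(m,n-1)$ to $(m,n)$. All weights are independent with law $\mu$. Let $L_{m,n}$ be the largest total weight of an up-right path from $(0,0)$ to $(m,n)$. Let $T_{m,n}$ be the variant defined by $T_{m,0}=T_{0,n}=0$ and
$$T_{m,n}=\max\big(T_{m-1,n}+U_{m,n},\;T_{m,n-1}+V_{m,n}\big),\qquad m,n\ge1.\tag{1.2}$$

If a solution of (1.2) has increments $I$ and $J$ along the bottom and left sides of a unit square, then its increments along the top and right sides are
$$I'=\max(U,\;I-J+V),\qquad J'=\max(V,\;J-I+U).$$
We say that $\mu$ has the *Burke property* if there are independent real random variables $I,J,U,V$, with $U,V\sim\mu$, such that $(I',J')\stackrel{(d)}{=}(I,J)$. In that case, independent copies of $I$ and $J$ on the two axes produce a stationary solution of (1.2) whose increments along any down-right path are independent.

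**Theorem 1.** *Let $\mu$ be a probability measure on $\mathbb R$ that is not a point mass. Then $\mu$ has the Burke property if and only if it is the image, under an increasing affine map, of $\mathcal G$ or of $\mathcal O_q$ for some $q\in(0,1)$.*

To exclude singular laws we use the following lemma, a variant of the Mackey–Weil converse to Haar's theorem [12].

**Lemma 1.1.** *Let $\tau$ be an atomless probability measure on $\mathbb R$, and set $\|t\|=\sup_B|\tau(B+t)-\tau(B)|$. If $\tau$ is carried by a Borel set that is separable for the metric $\|t-t'\|$, then $\tau$ is absolutely continuous.*

*Proof.* The function $\|\cdot\|$ is even, subadditive and lower semicontinuous, and $\|t_k\|\to0$ forces $t_k\to0$. By separability, for each $j\ge1$ some finite union of closed $\|\cdot\|$-balls of radius $1/j$ has measure greater than $1-2^{-j-2}$. The intersection $X$ of these unions is totally bounded, and $\tau(X)>3/4$. If $\|t\|\le1/2$ then $\tau(X+t)>1/4$, so $t\in X-X$. Hence $\{t:\|t\|\le1/2\}$ is totally bounded. It follows that
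$$t_k\to0\ \text{ and }\ \|t_k\|\le 1/2\quad\Longrightarrow\quad\|t_k\|\to0.\tag{1.3}$$
Indeed, every subsequence has a further $\|\cdot\|$-Cauchy subsequence, and along it $\|t_k\|\le\liminf_l\|t_k-t_l\|\to0$.

By (1.3) there is $\eta>0$ such that $|t|\le\eta$ and $\|t\|\le1/2$ imply $\|t\|\le1/4$. Since $X$ is infinite and totally bounded, there are $t_k\neq0$ with $\|t_k\|\to0$. For large $k$, induction on $|j|$ gives $\|jt_k\|\le1/4$ for all integers $j$ with $|jt_k|\le\eta$. By lower semicontinuity, $\|t\|\le1/4$ on $[-\eta,\eta]$. Now (1.3) shows that $\|t\|\to0$ as $t\to0$. So $\tau$ is the total variation limit of its convolutions with the uniform laws on $[0,1/k]$, and these are absolutely continuous. $\square$

*Proof of Theorem 1.* Put $D=I-J$, which also equals $I'-J'$. The Burke property says that the law of $I$ given $D=d$ is the law of $\max(U,d+V)$. It is preserved by increasing affine maps.

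For $\mathcal O_q$, take $\mathbb P(I=k)\propto\theta^kw(k)$ and $\mathbb P(J=k)\propto(q/\theta)^kw(k)$, with $q<\theta<1$. The conditional law is proportional to $q^kw(k)w(k-d)$, as (1.1) requires. For $\mathcal G$, take densities proportional to $e^{-\theta x-e^{-x}}$ and $e^{-(1-\theta)x-e^{-x}}$, with $0<\theta<1$. The conditional density is proportional to $\exp(-x-(1+e^d)e^{-x})$, which is that of $\max(U,d+V)$.

Conversely, suppose that $\mu$ has the Burke property. Let $F$ be its distribution function, and let $\mu_I,\mu_J,\mu_D$ be the laws of $I,J,D$. The interval $E=\{F>0\}$ carries $\mu$, $\mu_I$ and $\mu_J$. We have $(I',J')=(U,U-D)$ if $V\le U-D$, and $(I',J')=(V+D,V)$ otherwise. Hence, in coordinates $(x,y)$,
$$\mu_I\otimes\mu_J=M_1+M_2,\tag{1.4}$$
where $M_1$ is the law of $(U,U-D)$ multiplied by $F(y)$, and $M_2$ is the law of $(V+D,V)$ multiplied by $F(x-)$. We may exchange the roles of $I$ and $J$ when convenient.

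*Step 1: $\mu$ is unbounded above.* Suppose that $h=\operatorname{ess\,sup}U<\infty$. Then $\min(I',J')\le h$ a.s., so by independence we may assume $I\le h$ a.s. As $I'\ge U$, we have $\operatorname{ess\,sup}I=h$. The inequality $h\ge I'\ge I-J+V$ then gives $j:=\operatorname{ess\,inf}J\ge h$. Choose $h'<h$ with $F(h')>0$. With positive probability $U,V\le h'$ and $J-I<j-h'$. On that event $J'<j$, a contradiction.

Thus $I$ and $J$ are unbounded above, and $D$ is unbounded on both sides. The first marginal of $M_1$ and the second marginal of $M_2$ are therefore equivalent to $\mu$, and so
$$\mu\ll\mu_I,\qquad\mu\ll\mu_J.\tag{1.5}$$

Steps 2–4 establish the following. Either $\mu$ is purely atomic, with mass function $f$, or it has a density $f$. In both cases there is a subgroup $G\subset\mathbb R$ such that $\mu$ is carried by a set $S=(x_0+G)\cap E$, and
$$K(x-y)=u(x)\,v(y)\,\big(a(x)+a(y)\big)\qquad\text{for all }x,y\in S.\tag{1.6}$$
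Here $K,u,v,a$ are positive functions, $a=f/\bar F$, and $\bar F(x)=\frac12(F(x)+F(x-))$. In the second case $G=\mathbb R$ and $a$ is continuous.

*Step 2: the case where $\mu$ has an atom.* By (1.5), $\mathbb P(D=0)>0$. The law of $I$ given $I=J$ is purely atomic. It equals the law of $\max(U,V)$, which is equivalent to $\mu$. So $\mu$ is purely atomic.

Let $S$ be its set of atoms, and let $f_I,f_J,f_D$ denote the point masses of $I,J,D$. Evaluating (1.4) at a point gives
$$f_I(x)f_J(y)=f_D(x-y)\,\big(f(x)\bar F(y)+\bar F(x)f(y)\big).\tag{1.7}$$
The right side vanishes when $x,y\notin S$. So all atoms of $I$, or all atoms of $J$, lie in $S$, and by (1.5) we may assume $\{f_J>0\}=S$. Put $G=\{f_D>0\}$. Then (1.7) gives
$$S=(x-G)\cap E\qquad\text{for every }x\in S.$$
Since $S$ is unbounded above, this implies $G=S-S$. For $d,d'\in G$ and large $x\in S$, it gives first $x-d\in S$ and then $x-d-d'\in S$. Hence $G$ is a group. Now (1.7) is (1.6) with $K=1/f_D$, $u=\bar F/f_I$ and $v=\bar F/f_J$.

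*Step 3: if $\mu$ is atomless, it has a density.* Disintegrate $M_2\le\mu_I\otimes\mu_J$ with respect to $y$. For $\mu$-a.e. $y$, we find that the law of $y+D$, restricted to $E$, is absolutely continuous with respect to $\mu_I$.

Let $\tau$ be the law of $|U-V|$. By (1.5) and the symmetry of $U-V$, we have $\tau\ll\mu_D$. So there is a $\sigma$-compact set $Y\subset E$ with $\mu(Y)=1$ such that, for every $y\in Y$, the translate of $\tau$ by $y$ has a density in $L^1(\mu_I)$. That space is separable. Hence $Y$, and with it $Y-Y$, is separable for the metric of Lemma 1.1. By the lemma, $U-V$ has a density.

Let $N$ and $N'$ be Lebesgue-null sets carrying the singular parts of $\mu$ and $\mu_D$, and put
$$\Omega=\{(x,y)\in N\times N:\ x-y\notin N'\}.$$
Then $M_1(\Omega)\le\mathbb P(U-D\in N,\ D\notin N')=0$, and likewise $M_2(\Omega)=0$. By (1.4) and (1.5), $(\mu\otimes\mu)(\Omega)=0$. But $(\mu\otimes\mu)(\Omega)=\mu(N)^2$, because $U-V\notin N'$ a.s. So $\mu$ has a density $f$.

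*Step 4: regularity of the density.* The variables $U$, $V+D$ and $U-D$ now have densities. Hence $I,J,D$ have densities $f_I,f_J,f_D$, and (1.7) holds almost everywhere. We will use the fact that a convolution of nonnegative integrable functions is lower semicontinuous.

The density $g(t)=\int f(y+t)f_J(y)\,dy$ of $V-J$ has $g(0)>0$ by (1.5), so $g>0$ on some interval $(-\eta,\eta)$. The first marginal of $M_2$ gives $f_I\ge F\cdot(f_I*g)$ a.e. Thus $f_I>0$ at almost every point of $E$ within distance $\eta$ of the support of $\mu_I$. Since $E$ is an interval, $f_I>0$ a.e. on $E$. The same holds for $f_J$.

It follows that $f_D(d)=\int f_I(x)f_J(x-d)\,dx$ is positive everywhere, so $K=1/f_D$ is locally bounded. With $u=F/f_I$, $v=F/f_J$, $A=au$ and $B=av$, we have
$$K(x-y)=A(x)v(y)+u(x)B(y)\qquad\text{for a.e. }(x,y)\in E^2.\tag{1.8}$$
The locally integrable members of $\operatorname{span}(A,u)$ form a finite-dimensional subspace $\mathcal W$ of $L^1_{\rm loc}(E)$. It contains $K(\cdot-y)$ for a.e. $y\in E$, and hence for all $y\in E$, since it is closed. Mollifying in $y$ shows that $K(\cdot-y)$ is a limit of continuous members of $\mathcal W$. These also form a closed subspace. So $K$ has a continuous version on each $E-y$, and hence on $\mathbb R$.

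The function $a$ is not a.e. zero and is integrable at $+\infty$, so it is not a.e. constant. Using (1.8) at two values of $y$ with different $a(y)$, we can express $A$ and $u$ as linear combinations of translates of $K$. So $A$ and $u$ have continuous versions, and similarly so do $B$ and $v$. For these versions, (1.8) and $Av=uB$ hold everywhere. Setting $x=y$ gives $K(0)=2Av=2uB$, and this constant is nonzero because $a$ is not a.e. zero. Therefore $A,B,u,v$ are positive everywhere, and (1.6) holds with $G=\mathbb R$ and $a=A/u=B/v$.

*Step 5: solving (1.6).* Put $b=\log a$. Since $K(0)=2u(x)v(x)a(x)$,
$$\frac{K(x-y)K(y-x)}{K(0)^2}=\frac{(a(x)+a(y))^2}{4a(x)a(y)}=\cosh^2\frac{b(x)-b(y)}2 .$$
So for $0<d\in G$, the number $\delta(d)=|b(x+d)-b(x)|$ does not depend on $x\in S$. The sequence $(b(x+kd))_{k\ge0}$ has steps $\pm\delta(d)$, and all its double steps have size $\delta(2d)$. It is therefore arithmetic or $2$-periodic.

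On the other hand, $\sum_ka(x+kd)<\infty$. This holds for every $x$ in the atomic case and for a.e. $x$ in the continuous case. Hence $b(x+d)-b(x)=-\delta(d)<0$ for all $x\in S$, by continuity in the second case. Thus $\delta$ is additive and positive on $G\cap(0,\infty)$, hence increasing, hence linear. We conclude that
$$a(x)=\gamma e^{-\theta x}\qquad\text{for some }\gamma,\theta>0.$$

In the continuous case this reads $(\log F)'=\gamma e^{-\theta x}$, so $F(x)=\exp(-\gamma\theta^{-1}e^{-\theta x})$ on $E$. Continuity of $F$ forces $E=\mathbb R$, and $\mu$ is an affine image of $\mathcal G$.

In the atomic case $a\le2$, so $S$ is bounded below. Also $\sum_{x\in S,\,x\ge x_0}a(x)<\infty$ for $x_0\in S$, so $G$ is not dense. After an increasing affine map, $S=\mathbb Z_{\ge0}$. Then $a(0)=2$, so $a(k)=2q^k$ for some $q\in(0,1)$. This says $F(k-1)/F(k)=(1-q^k)/(1+q^k)$, so $F=F_q$. $\square$

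We now solve the model with $\mu=\mathcal O_q$, which we call *overpartition last passage percolation*. We use the spin $q$-Whittaker polynomials of Borodin and Wheeler. The facts below are listed in [3, §1.1]. For partitions with $\lambda_1\ge\nu_1\ge\lambda_2\ge\nu_2\ge\cdots$, put
$$\mathbb F_{\lambda/\nu}(x)=x^{|\lambda|-|\nu|}\prod_{i\ge1}\frac{(-s/x;q)_{\lambda_i-\nu_i}\,(-sx;q)_{\nu_i-\lambda_{i+1}}\,(q;q)_{\lambda_i-\lambda_{i+1}}}{(q;q)_{\lambda_i-\nu_i}\,(q;q)_{\nu_i-\lambda_{i+1}}\,(s^2;q)_{\lambda_i-\lambda_{i+1}}},\tag{1.9}$$
and put $\mathbb F_{\lambda/\nu}(x)=0$ otherwise. Set
$$\mathbb F^*_{\lambda/\nu}=\frac{c_\lambda}{c_\nu}\,\mathbb F_{\lambda/\nu},\qquad c_\lambda=\prod_i\frac{(s^2;q)_{\lambda_i-\lambda_{i+1}}}{(q;q)_{\lambda_i-\lambda_{i+1}}}.$$
Starting from the empty partition, the rule $\mathbb F_\lambda(x_1,\dots,x_m)=\sum_\nu\mathbb F_\nu(x_1,\dots,x_{m-1})\mathbb F_{\lambda/\nu}(x_m)$ defines symmetric polynomials, and likewise for $\mathbb F^*_\lambda$. Setting a variable equal to $-s$ removes it. At $s=0$ they reduce to the $q$-Whittaker functions $P_\lambda$ and $Q_\lambda$, that is, the Macdonald functions with parameters $(q,0)$. The skew Cauchy identity reads
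$$\sum_\lambda\mathbb F_{\lambda/\alpha}(x)\mathbb F^*_{\lambda/\beta}(y)=\Pi(x,y)\sum_\kappa\mathbb F_{\beta/\kappa}(x)\mathbb F^*_{\alpha/\kappa}(y),\qquad\Pi(x,y)=\frac{(-sx;q)_\infty(-sy;q)_\infty}{(s^2;q)_\infty(xy;q)_\infty}.\tag{1.10}$$
Only $\lambda_1$ is unbounded in the left sum, which converges locally uniformly for $|s|,|x|,|y|<1$.

We also need a Schur measure [13]. Let
$$H(z)=\frac{(-\sqrt q\,z;q)_\infty}{(\sqrt q\,z;q)_\infty},$$
and let $\varrho_m$ be the Schur-nonnegative specialization with $\sum_kh_k(\varrho_m)z^k=H(z)^m$. Write $\mathbb S_{m,n}$ for the probability measure on partitions proportional to $s_\lambda(\varrho_m)s_\lambda(\varrho_n)$.

**Theorem 2.** *Let $\mu=\mathcal O_q$ and $m,n\ge1$. With $s=x_1=\dots=x_m=y_1=\dots=y_n=\sqrt q$,*
$$\mathbb P(T_{m,n}=k)=c^{2mn}\sum_{\lambda:\ \lambda_1=k}\mathbb F_\lambda(x_1,\dots,x_m)\,\mathbb F^*_\lambda(y_1,\dots,y_n).\tag{1.11}$$
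*Moreover, for all $\zeta>0$,*
$$\mathbb E\,\frac1{(-\zeta q^{-T_{m,n}};q)_\infty}=\mathbb E_{\mathbb S_{m,n}}\prod_{j\ge1}\frac1{1+\zeta q^{\,j-1-\lambda_j}}.\tag{1.12}$$

Bufetov, Mucciconi and Petrov [4] computed the law of the first row of spin $q$-Whittaker measures by fusion. The next lemma is in the spirit of their result. Our parameters lie outside their range $s\in(-1,0)$, $x\in[-s,-1/s]$, so we give a direct proof.

**Lemma 1.2.** *Let $\rho_x$ be the specialization with power sums $p_r(\rho_x)=\sum_i(x_i^r-(-s)^r)$, and define $\rho_y$ likewise. For every $k\geq 0$, as formal power series in $s,x,y$,*
$$\sum_{\lambda_1=k}\mathbb F_\lambda(x)\mathbb F^*_\lambda(y)=\sum_{\lambda_1=k}P_\lambda(\rho_x)Q_\lambda(\rho_y).$$

*Proof.* Put $\xi_i=x_i+s$. Setting $\xi_i=0$ removes that variable from both $\mathbb F_\lambda(x)$ and $P_\lambda(\rho_x)$. So both define elements of the ring $\mathcal A$ of formal power series in $s,\xi_1,\xi_2,\dots$ that are symmetric in the $\xi_i$. Neither has terms of total degree below $|\lambda|$, and both reduce to $P_\lambda(\xi)$ at $s=0$. In particular, each element of $\mathcal A$ has a unique expansion $\sum_\kappa g_\kappa(s)P_\kappa(\rho_x)$ with $g_\kappa\in\mathbb R[[s]]$.

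Both also have degree at most $\lambda_1$ in $\xi_1$. For $\mathbb F_\lambda$, this follows from symmetry, because (1.9) has degree at most $\sum_i(\lambda_i-\nu_i)+\sum_i(\nu_i-\lambda_{i+1})=\lambda_1$ in $x$. For $P_\lambda(\rho_x)$, split off the variable $x_1$ by the branching rule, and note that a horizontal strip in $\lambda$ has at most $\lambda_1$ boxes.

If an element of $\mathcal A$ has degree at most $k$ in $\xi_1$, then its expansion involves only $\kappa$ with $\kappa_1\le k$. To see this, subtract the terms with $\kappa_1\le k$. If anything remains, take the coefficient of the lowest power of $s$, and then a nonzero homogeneous component. This is a combination of the $P_\kappa(\xi)$ with $\kappa_1>k$. Its lexicographically largest $\kappa$ contributes the monomial $\xi^\kappa$, contradicting the degree bound. Therefore
$$\mathbb F_\lambda(x)=\sum_\kappa A_{\lambda\kappa}P_\kappa(\rho_x),\qquad\mathbb F^*_\lambda(y)=\sum_\kappa B_{\lambda\kappa}Q_\kappa(\rho_y),$$
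where $A_{\lambda\kappa}=B_{\lambda\kappa}=0$ for $\kappa_1>\lambda_1$. Both matrices equal the identity at $s=0$.

Iterating (1.10), and then using the $q$-Whittaker Cauchy identity, gives
$$\sum_\lambda\mathbb F_\lambda(x)\mathbb F^*_\lambda(y)=\prod_{i,j}\Pi(x_i,y_j)=\exp\sum_{r\ge1}\frac{p_r(\rho_x)p_r(\rho_y)}{r(1-q^r)}=\sum_\lambda P_\lambda(\rho_x)Q_\lambda(\rho_y).$$
Hence $\sum_\lambda A_{\lambda\kappa}B_{\lambda\nu}=\delta_{\kappa\nu}$. The sum converges in $\mathbb R[[s]]$ because $A_{\lambda\kappa}$ has order at least $|\lambda|-|\kappa|$.

Call a matrix *block diagonal* if its entries vanish between partitions with different first rows. Let $A^{(j)},B^{(j)}$ be the coefficients of $s^j$, where $j\geq1$, and suppose that all lower coefficients are block diagonal. For $\kappa_1\ne\nu_1$, the last identity gives $A^{(j)}_{\nu\kappa}+B^{(j)}_{\kappa\nu}=0$. One of these two terms is already known to vanish, so both do. By induction, $A$ and $B$ are block diagonal. Thus $\sum_{\lambda_1=k}A_{\lambda\kappa}B_{\lambda\nu}=\delta_{\kappa\nu}\mathbf 1_{\kappa_1=k}$, which proves the lemma. $\square$

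*Proof of Theorem 2.* At $s=x=y=\sqrt q$ we have $\Pi=c^{-2}$, and $\mathbb F_{\lambda/\nu}$ and $\mathbb F^*_{\lambda/\nu}$ both equal
$$W(\lambda/\nu)=q^{(|\lambda|-|\nu|)/2}\prod_{i\ge1}w(\lambda_i-\nu_i)\,\frac{F_q(\nu_i-\lambda_{i+1})}{c}\ \ge 0,$$
where $F_q=0$ on the negative integers. The factors of (1.9) that couple $\lambda_i$ to $\lambda_{i+1}$ have cancelled.

Following the construction of [2] (see also [4, §2]), define random partitions $\lambda^{m,n}$ that are empty on the axes. Given the partitions already constructed, with $\lambda^{m-1,n}=\alpha$ and $\lambda^{m,n-1}=\beta$, choose $\lambda^{m,n}=\lambda$ with probability proportional to $W(\lambda/\alpha)W(\lambda/\beta)$.

Consider a down-right path from the vertical axis to the horizontal axis, enclosing $N$ unit squares. We claim that the joint law of the partitions along it is $c^{2N}$ times the product of $W$ over its edges. This follows by induction on $N$. When a square is added, (1.10) shows that summing out the old corner gives $c^2$ times the normalizing constant of the new corner. For the path through $(0,n)$, $(m,n)$ and $(m,0)$, the claim shows that $\lambda^{m,n}$ has law $c^{2mn}\mathbb F_\lambda(x)\mathbb F^*_\lambda(y)$.

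The first row enters $W(\lambda/\alpha)W(\lambda/\beta)$ only through the factor $q^{\lambda_1}w(\lambda_1-\alpha_1)w(\lambda_1-\beta_1)$. The constraint $\lambda_1\ge\lambda_2$ is automatic, since $\lambda_1\geq\alpha_1\geq\lambda_2$. By (1.1), the conditional law of $\lambda_1$ is that of $\max(\alpha_1+U,\beta_1+V)$. So the arrays $(\lambda^{m,n}_1)$ and $(T_{m,n})$ have the same law, which gives (1.11).

For (1.12) we use the following fact [1, Proposition 3.3 and Remark 3.4]. Consider the Macdonald measure with parameters $(q',q)$, whose two specializations are $N$ variables in $(0,1)$ and finitely many variables in $(0,1)$. Then
$$\mathbb E\prod_{i=1}^N\big(1+\zeta\,q'^{\lambda_i}q^{-i}\big)$$
does not depend on $q'\in[0,1)$. Divide by $\prod_{i\ge-N}(1+\zeta q^i)$, and write $\lambda'$ for the conjugate partition. At $q'=0$ the observable becomes $1/(-\zeta q^{-\lambda'_1};q)_\infty$. At $q'=q$ it becomes $\prod_{j\geq1}(1+\zeta q^{j-1-\lambda'_j})^{-1}$, because the sets $\{\lambda_i-i\}_{i\geq1}$ and $\{j-1-\lambda'_j\}_{j\geq1}$ partition $\mathbb Z$.

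Neither observable involves $N$, so the equality of their expectations is an identity of symmetric functions. Apply to both alphabets the automorphism $p_r\mapsto(-1)^{r-1}p_r/(1-q^r)$. It sends the Hall–Littlewood functions indexed by $\lambda$ to $Q_{\lambda'}$ and $P_{\lambda'}$ [11, VI (5.1)]. We obtain the formal identity
$$\frac{\sum_\lambda P_\lambda(\rho)Q_\lambda(\rho')/(-\zeta q^{-\lambda_1};q)_\infty}{\sum_\lambda P_\lambda(\rho)Q_\lambda(\rho')}=\frac{\sum_\lambda s_\lambda(\hat\rho)s_\lambda(\hat\rho')\prod_j(1+\zeta q^{j-1-\lambda_j})^{-1}}{\sum_\lambda s_\lambda(\hat\rho)s_\lambda(\hat\rho')},\tag{1.13}$$
where $p_r(\hat\rho)=p_r(\rho)/(1-q^r)$.

Take $\rho=\rho_x$ and $\rho'=\rho_y$ with $s=x_i=y_j=t$. Then $\rho$ is the nonnegative $q$-Whittaker specialization consisting of $m$ copies of the usual parameter $t$ and $m$ copies of the dual parameters $t,tq,tq^2,\dots$. Similarly, $\hat\rho$ is the nonnegative Schur specialization whose usual and dual parameters are each $m$ copies of $t,tq,tq^2,\dots$.

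So all four sums in (1.13) are power series in $t$ with nonnegative coefficients. They converge for $|t|<1$ by the Cauchy identities. The left side of Lemma 1.2 is a rational function of $t$ with no poles in that disc. We may therefore set $t=\sqrt q$ in both identities, which gives $\hat\rho=\varrho_m$ and $\hat\rho'=\varrho_n$. By (1.11) and Lemma 1.2, (1.13) becomes (1.12). $\square$

To state the asymptotics, write $q=e^{-\varepsilon}$ and define
$$\psi(u)=\frac{d}{du}\log H(e^u)=\sum_{j\ge0}\frac1{\sinh\big((j+\frac12)\varepsilon-u\big)},\qquad|u|<\varepsilon/2.$$
The function $m\psi(u)+n\psi(-u)$ is strictly convex and diverges at both endpoints. Let $u_*$ be its minimizer, and set
$$C_{m,n}=m\psi(u_*)+n\psi(-u_*),\qquad\sigma_{m,n}=\Big(\frac{m\psi''(u_*)+n\psi''(-u_*)}2\Big)^{1/3}.$$
For example, $C_{n,n}=4n\sum_{j\ge0}q^{j+1/2}/(1-q^{2j+1})$.

**Corollary 1.3.** *Fix $q\in(0,1)$ and let $\mu=\mathcal O_q$. If $m,n\to\infty$ with $m/n$ in a compact subset of $(0,\infty)$, then for all $r\in\mathbb R$,*
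$$\mathbb P\left(\frac{L_{m,n}-C_{m,n}}{\sigma_{m,n}}\le r\right)\longrightarrow F_{\rm GUE}(r).$$
*The same holds with $T_{m,n}$ in place of $L_{m,n}$.*

*Proof.* Write $C,\sigma$ for $C_{m,n},\sigma_{m,n}$. Under our hypothesis, $u_*$ stays in a compact subinterval of $(-\varepsilon/2,\varepsilon/2)$, and $\sigma^3\asymp n$.

We first reduce to the Schur measure, as in [1, §5]. Let $\chi_1$ and $\chi_2$ be independent of everything else, with distribution functions $1/(-q^x;q)_\infty$ and $1/(1+q^x)$. Take $\zeta=q^x$ in (1.12). Bound the product from below by replacing every $\lambda_j$ with $\lambda_1$, and from above by keeping only its first factor. This gives
$$\mathbb P(\lambda_1+\chi_1\le x)\le\mathbb P(T_{m,n}+\chi_1\le x)\le\mathbb P(\lambda_1+\chi_2\le x).$$
Since the weights are nonnegative, $T_{m,n}\le L_{m,n}$, and $L_{m,n}$ is stochastically dominated by $T_{m+1,n+1}$. Also $C_{m+1,n+1}=C+O(1)$ and $\sigma_{m+1,n+1}/\sigma\to1$. So it suffices to prove that $(\lambda_1-C)/\sigma$ converges in law to $F_{\rm GUE}$ under $\mathbb S_{m,n}$.

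By [13], the point process $\{\lambda_i-i\}_{i\geq1}$ is determinantal, with kernel
$$\mathcal K(k,l)=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{\Phi(z)}{\Phi(z')}\,\frac{z'^{\,l}}{z^{k+1}}\,\frac{dz\,dz'}{z-z'},\qquad\Phi(z)=\frac{H(z)^m}{H(1/z)^n}.$$
The contours are circles with $\sqrt q<|z'|<|z|<1/\sqrt q$. Put $a_j=q^{j+1/2}$. The poles of $\Phi$ are $1/a_j$ and $-a_j$, and its zeros are $-1/a_j$ and $a_j$.

Let $z_0=e^{u_*}$ and $S(z)=\log\Phi(z)-C\log z$. By the choice of $u_*$, $C$ and $\sigma$,
$$S(z_0e^u)=S(z_0)+\sigma^3u^3/3+O(n|u|^4)\tag{1.14}$$
near $u=0$. We next find global descent contours. Summing over $p$ in pairs $\pm p$, we have
$$zS'(z)=-C+\sum_p\frac{r_p}{z-p},\qquad r_{\pm a_j}=na_j,\quad r_{\pm1/a_j}=-m/a_j .$$
Subtracting the value at $z_0$, which is zero, gives the absolutely convergent expansion
$$\Theta(z):=\frac{z+z_0}{z-z_0}\,zS'(z)=\sum_p\frac{r_p\,(z+z_0)}{(p-z_0)(z-p)}.$$
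Both $r_p$ and $(z_0+p)/(z_0-p)$ are positive for $|p|<z_0$ and negative for $|p|>z_0$. Hence
$$\operatorname{Im}\Theta(z)=\sum_pr_p\,\frac{z_0+p}{z_0-p}\,\frac{\operatorname{Im}z}{|z-p|^2}>0\qquad\text{when }\operatorname{Im}z>0.$$

Write $z=z_0e^u$ with $u=t+\mathrm i\varphi$, so that $dS=\Theta(z)\tanh(u/2)\,du$. Consider the curve $\cosh t+\cos\varphi=2$, $|\varphi|\le\pi$. It has two branches $t=\pm t(\varphi)$, with $t(\varphi)\sim|\varphi|$ near $0$. On either branch, $\tanh(u/2)=\frac12(\sinh t+\mathrm i\sin\varphi)$ and $dt/d\varphi=\sin\varphi/\sinh t$. Therefore
$$\frac{d}{d\varphi}\operatorname{Re}S=-\frac{\sinh^2t+\sin^2\varphi}{2\sinh t}\,\operatorname{Im}\Theta(z).$$
So $\operatorname{Re}S$ decreases with $|\varphi|$ on the outer branch and increases with $|\varphi|$ on the inner branch.

Write $z'=z_0e^v$. Start from the circles $\operatorname{Re}u=1/\sigma$ and $\operatorname{Re}v=-1/\sigma$, and deform them radially to
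$$u=\max(t(\varphi),1/\sigma)+\mathrm i\varphi,\qquad v=-\max(t(\varphi),1/\sigma)+\mathrm i\varphi .$$
No singularity is crossed. Indeed, the contours do not move on the positive axis, and that axis contains every pole of $\Phi$ in $|z|>z_0$ and every zero in $0<|z|<z_0$.

By (1.14) and the monotonicity just proved, there are constants $c_1,c_2>0$ such that, on the new contours,
$$\operatorname{Re}S(z)-S(z_0)\le c_1-c_2|\sigma u|^3,\qquad\operatorname{Re}S(z')-S(z_0)\ge-c_1+c_2|\sigma v|^3 .$$
For integers $k=C+\sigma\xi$ and $l=C+\sigma\eta$, we have
$$\sigma z_0^{k-l}\mathcal K(k,l)=\frac{\sigma}{(2\pi\mathrm i)^2}\iint e^{S(z)-S(z')-\xi\sigma u+\eta\sigma v}\,\frac{du\,dv}{e^{u-v}-1}.$$
Here $|e^{u-v}-1|\ge2/\sigma$. For $M>0$ and $\xi,\eta\ge-M$, we also have $|e^{-\xi\sigma u+\eta\sigma v}|\le e^{-\xi-\eta+M|\sigma u|+M|\sigma v|}$.

Use $\sigma u$ and $\sigma v$ as the variables of integration. The rescaled kernel is then bounded by a constant, depending on $M$, times $e^{-\xi-\eta}$. By (1.14) and dominated convergence, it converges locally uniformly to
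$$\frac1{(2\pi\mathrm i)^2}\iint\frac{e^{u^3/3-\xi u}}{e^{v^3/3-\eta v}}\,\frac{du\,dv}{u-v},$$
where the contours run upward with asymptotic directions $\pm\pi/4$ and $\pm3\pi/4$. This is the Airy kernel. By Hadamard's inequality, the Fredholm series for $\mathbb P(\lambda_1\le C+\sigma r)$ converges to the one for $F_{\rm GUE}(r)$. $\square$

## 2. Discussion

Step 5 explains why the two families occur together. Both are characterized by the condition that $f/\bar F$ is an exponential function, on $\mathbb R$ in one case and on $\mathbb Z_{\ge0}$ in the other.

They are also related by a limit. If $U\sim\mathcal O_q$ and $q=e^{-\varepsilon}\uparrow1$, then $\varepsilon U-\log(2/\varepsilon)\Rightarrow\mathcal G$, as one sees from $\log F_q(k)=-2\sum_{j>k}\operatorname{artanh}q^j$. At the other end, as $q\downarrow0$, we have $\mathbb P(U=1)\sim2q$ and $\mathbb P(U\ge2)=O(q^2)$. On the scale $1/(2\sqrt q)$, the edges of nonzero weight then become a Poisson process of intensity one. So the overpartition weights interpolate between the environment of Ulam's problem and that of Comets' model.

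Corwin [8] notes that weights of both signs are awkward for a growth model. He approximates the Gumbel model by nonnegative models with $N$ parallel edges. Such a model is our model with $\mu$ equal to the law of a maximum of $N$ weights. Theorem 1 shows that with exponential weights it lacks the Burke property for every finite $N$. With the nonnegative weights of distribution function $F_q^{1/N}$, it is solved by Theorem 2 for every $N$.

The closest earlier classification is that of Chaumont and Noack [6]. Under regularity assumptions, they characterize the four beta-gamma polymers among polymers driven by one random variable per vertex. For last passage percolation with vertex weights, the corresponding laws are the exponential and the geometric; see [9]. In those settings the local update extends to a bijection. Here two independent weights enter at each vertex, and only a maximum is retained.

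Casse [5], and in greater generality Kołodziejek, Sorensen and Zeng [10], study growth rules that resample $(I,J)$ given $I-J$. Theorem 1 identifies which of these rules come from i.i.d. edge weights. Casse [5, §6.2] remarks that no edge-weight model seems to meet his integrability condition. By (1.1), the law $\mathcal O_q$ shifted by one does meet it.

As reported in [10, §1.1], preliminary preprints from December 2026 announce KPZ universality for certain classes of weights. We do not use them, and what the present solution provides beyond a universality statement is the finite-size law and the explicit constants. We know of no earlier model with non-constant, nonnegative i.i.d. weights on all edges of $\mathbb Z^2$ whose time constant is explicit in every direction.

Theorem 1 concerns the Burke property only, and does not rule out other forms of solvability. It also requires the horizontal and vertical weights to have the same law. Without that requirement there are more examples. For $b>0$, give $U$ the distribution function $\prod_{j>k}(1-q^j)/(1+bq^j)$, and give $V$ the same function with $1/b$ in place of $b$. The identity
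$$(1+bq^i)(1+q^j/b)-(1-q^i)(1-q^j)=(1+b)(q^i+q^j/b)$$
yields a factorization like (1.1), and hence the Burke property.

**Question 2.1.** Which pairs of laws for independent horizontal and vertical edge weights have the Burke property? Does each such pair admit a formula like (1.12)?
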